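# A limit theorem for patient Markov decision processes and zero-sum games with small steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes and zero-sum stochastic games on the $d$-dimensional torus, with finitely many actions and bounded, nondegenerate steps of size $\varepsilon$. The discount rate $r$ vanishes with $\varepsilon$, and $\varepsilon\log(1/r)\to\theta\in[0,\infty]$. In this regime the usual deterministic approximation can fail. We bound the limiting values by a sequence of deterministic games on spanning forests, and both bounds are attained under vanishing perturbations of the transition law. The bounds depend on the model only through its deterministic Hamiltonian and one adjustment coefficient for each state and direction. If the maximizer has at least $2d$ more actions than the minimizer, then for any given initial state and $\theta$ the bounds coincide for generic data, and the values converge. The proof rests on a comparison principle whose error does not depend on the discount rate.

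*Keywords:* Markov decision processes, stochastic games, stochastic stability, large deviations, comparison principle

*JEL Classification Numbers:* C61, C73

## 1. Introduction

Let a state in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ evolve according to

$$X_{n+1}=X_n+\varepsilon Z_{n+1}. \tag{1}$$

The law of $Z_{n+1}$ depends on $X_n$, on the action $A_n$ of a decision maker, and possibly on the action $B_n$ of an opponent. The decision maker maximizes, and the opponent minimizes,

$$E\Big[\sum_{n\ge0}(1-\lambda)\lambda^n u(X_n,A_n,B_n)\Big],\qquad \lambda=e^{-r\varepsilon}. \tag{2}$$

For fixed $r$ and no opponent, Staudigl (2013) shows that the value converges to that of the deterministic control problem driven by the mean increment. His aims are to justify replacing the stochastic problem by a deterministic one, and to prepare the same step for games.

We ask what the right deterministic problem is when the players are patient. Over horizons of order $e^{\theta/\varepsilon}$, the state makes transitions that the mean dynamics forbids. Without control, these transitions are described by the spanning trees of Freidlin and Wentzell (2012), which underlie stochastic stability in games (Young, 1993; Sandholm and Staudigl, 2018). That theory cannot simply be applied to optimal strategies. They change with $\varepsilon$, may react to every step, and need not produce a large deviation principle.

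Under the assumptions of Section 2, we obtain three results.

1. At every scale $\theta\in[0,\infty]$, games on spanning forests give the exact upper and lower limits of the value, taken over all approximations of the transition law (Theorem 3.1).
2. These limits depend only on the deterministic Hamiltonian and on the root of one scalar equation for each state and direction (Theorem 3.2).
3. The two limits agree generically when the maximizer has enough actions. For a decision process, $2d+1$ actions suffice (Theorem 3.3).

We assume neither controllability of the mean dynamics nor anything about its attractors.

Deterministic limits at a fixed horizon or discount rate are also established by Gast et al. (2012) and, for zero-sum games, by Sorin (2018). Bäuerle (2023) relates the average-reward problem of a mean-field limit to discounted problems with many individuals. Closer to our question, Arapostathis et al. (2018) study ergodic control with small noise, for an expensive control and a gradient-like flow with finitely many hyperbolic equilibria. Suresh Kumar and Desai (2024) study small-noise perturbations of ergodic control problems for diffusions. Dupuis and Kushner (1989) treat the control of escape probabilities, and Ishii and Souganidis (2015) treat exponentially long times by PDE methods when the drift has a globally stable point. We know of no published limit theorem at all discount scales for general controlled dynamics of the form (1), even with one player.

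Our comparison principle uses the doubling of variables of Crandall and Lions (1984). It plays the role that the theorem of Barles and Souganidis (1991) plays at a fixed discount rate. The additional step is to stop two games in a thin slab and compare both with the same biased coin. This draws on Lundberg's exponential martingale, on the extremal shift of Krasovskii and Subbotin (1988), and on comparison arguments for tug-of-war and the infinity Laplacian (Peres et al., 2010; Armstrong and Smart, 2010).

### 1.1 Example: operating near a tipping point

The state lies on a circle of length $4$, and $s\in[0,2]$ is its distance from the origin. There is no opponent, and $Z=\pm1$. Under action $a\in\{0,1\}$, the log-odds of moving away from the origin are

$$\psi(s,0)=\begin{cases}-\pi\sin\pi s,&s\le1,\\-2\pi\sin\pi s,&s\ge1,\end{cases}\qquad \psi(s,1)=-|\psi(s,0)|.$$

The payoff $u=1-|s-1|$ peaks at the tipping point $s=1$. Below that point the mean dynamics collapses to $0$ under both actions.

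The long-run value of the deterministic problem is $1$ for $s\in[1,2)$ and $0$ elsewhere. Yet the optimal long-run average payoff of the stochastic problem converges to $1/2$ from every state (Section 5.5). The decision maker keeps the state just above $s=3/2$, where collapse becomes rarer than recovery. This safety margin does not shrink with the noise.

## 2. Problem formulation

### 2.1 The discrete problem

A *model* $\Gamma$ consists of finite action sets $\mathcal A,\mathcal B$, a payoff function $u:\mathbb T^d\times\mathcal A\times\mathcal B\to[0,1]$, and laws $\mu(\cdot|x,a,b)$ on $\mathbb R^d$. A Markov decision process is the case $|\mathcal B|=1$.

We extend $u$ and $\mu$ linearly to mixed actions. The mean of $\mu(\cdot|x,a,b)$ is $m(x,a,b)$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{val}$ for the mixed value of a matrix game.

An *approximating family* consists of Borel kernels $\mu^\varepsilon$ with uniformly bounded supports that converge to $\mu$ in the Wasserstein distance $W_1$, uniformly in $(x,a,b)$. The constant family $\mu^\varepsilon=\mu$ is an example. Throughout, $\varepsilon$ may tend to zero along any sequence.

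In the *$\varepsilon$-game*, the players observe the state and move simultaneously, and $Z_{n+1}$ has law $\mu^\varepsilon(\cdot|X_n,A_n,B_n)$. By the contraction argument of Shapley (1953), the game (1)–(2) with discount rate $r_\varepsilon$ has a Borel value $V^\varepsilon$, and both players have optimal stationary strategies.

The discount rates have *exponent* $\theta\in[0,\infty]$ if

$$r_\varepsilon\to0,\qquad \varepsilon\log(1/r_\varepsilon)\to\theta .$$

The case $\theta=\infty$ covers the upper and lower limits of the value as $r\to0$ at fixed $\varepsilon$. Indeed, either one is approximated within $\varepsilon$ at some $r_\varepsilon\le e^{-1/\varepsilon^2}$.

#### 2.1.1 Standing hypotheses

**Assumption 2.1.** The payoff is continuous. The laws $\mu(\cdot|x,a,b)$ are weakly continuous in $x$ and supported in a common ball.

**Assumption 2.2.** The noise is nondegenerate: $\int(\nu\cdot z)^+\mu(dz|x,a,b)>0$ for all $(x,a,b)$ and all unit vectors $\nu$.

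By compactness, Assumption 2.2 survives small uniform perturbations in $W_1$.

### 2.2 The limit problem

The Hamiltonian of the usual deterministic limit is

$$H(x,\xi)=\operatorname{val}\,[\,u(x,a,b)+\xi\cdot m(x,a,b)\,].$$

We need one further quantity. Let $g_p(s)=(e^{ps}-1)/p$, with $g_0(s)=s$. Each $g_p$ is strictly increasing, and

$$g_p(s+t)=g_p(s)+e^{ps}g_p(t). \tag{3}$$

For a unit vector $\nu$, define $c(x,\nu,p)$ by

$$g_p\big(c(x,\nu,p)\big)=\operatorname{val}\int g_p(\nu\cdot z)\,\mu(dz|x,a,b). \tag{4}$$

This is the certainty equivalent of one step in direction $\nu$ for a maximizer with utility $g_p$.

**Lemma 2.3.** *The function $c$ is continuous and strictly increasing in $p$. It has a unique zero $p=\gamma(x,\nu)$, and $\gamma$ is continuous.*

*Proof.* Continuity follows from Assumption 2.1. Under every pair of mixed actions, $\nu\cdot Z$ is nonconstant, so its certainty equivalent increases strictly with $p$ by Jensen's inequality. Taking a max-min over compact sets preserves this property.

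By Assumption 2.2, all entries of the matrix in (4) are positive for large $p$ and negative for large $-p$. The zero therefore exists and is unique. It is continuous because $c$ is continuous and strictly monotone. □

Following ruin theory, we call $\gamma$ the *adjustment coefficient*. A smaller coefficient favors the maximizer.

**The forest game.** For a mixed action $\alpha$, put

$$\Lambda(x,\alpha,b,\xi)=\log\int e^{\xi\cdot z}\mu(dz|x,\alpha,b),\qquad L(x,\alpha,b,z)=\sup_\xi\{\xi\cdot z-\Lambda(x,\alpha,b,\xi)\}.$$

Let $h\in\{1/2,1/3,\dots\}$ and $G_h=h^2\mathbb Z^d/\mathbb Z^d$. Let $[x]$ be a node nearest to $x$, chosen by a fixed Borel rule. Let $\mathcal A_h$ be the set of mixed actions with weights in $h\mathbb Z$.

For $i\in G_h$, $\alpha\in\mathcal A_h$ and $b\in\mathcal B$, fix a point $k_0\in h\mathbb Z^d$ nearest to $m(i,\alpha,b)$. The cost of a velocity $k\in h\mathbb Z^d$ is

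$$C_h(i,\alpha,b,k)=\begin{cases}0,&k=k_0,\\ h\max\Big\{h,\ \min_{|z-k|\le dh}L(i,\alpha,b,z)\Big\},&k\ne k_0.\end{cases} \tag{5}$$

Only finitely many velocities have finite cost.

Policies $\pi:G_h\to\mathcal A_h$ and $\sigma:G_h\to\mathcal B$ define a directed multigraph. It has an edge from $i$ to $i+hk$, of cost $C_h(i,\pi(i),\sigma(i),k)$, whenever that cost is finite.

A *forest* $F$ is a set of edges with no cycles or loops and at most one edge leaving each node. Its *roots* are the nodes with no outgoing edge. Write $C(F)$ for its total cost, $N(F)$ for its number of roots, and $F(i)$ for the root reached from $i$. Let $\mathcal F_\theta(\pi,\sigma)$ be the set of forests that minimize

- $C(F)+\theta N(F)$, if $0<\theta<\infty$;
- first $C(F)$ and then $N(F)$, if $\theta=0$;
- first $N(F)$ and then $C(F)$, if $\theta=\infty$.

With $u_{\pi,\sigma}(j)=u(j,\pi(j),\sigma(j))$, define

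$$w_h(\Gamma;x,\theta)=\max_\pi\min_\sigma\ \frac1{|\mathcal F_\theta(\pi,\sigma)|}\sum_{F\in\mathcal F_\theta(\pi,\sigma)}u_{\pi,\sigma}\big(F([x])\big). \tag{6}$$

This is a finite deterministic problem in which $\varepsilon$ does not appear. At $\theta=0$ it is the mean-payoff game of the rounded drift. At $\theta=\infty$ the players compete over the stochastically stable states.

**Breaking ties.** For $\rho\ne0$, let $\Gamma_\rho$ be the model in which one player also chooses $e\in\{-1,1\}^d$, and $|\rho|e$ is added to the increment. This player is the maximizer if $\rho>0$ and the minimizer if $\rho<0$. Set $\Gamma_0=\Gamma$.

For small $|\rho|$ the standing hypotheses still hold. In the matrix games defining $H$ and $c$ there is a dominant choice of $e$, so

$$H_\rho(x,\xi)=H(x,\xi)+\rho\|\xi\|_1,\qquad c_\rho(x,\nu,p)=c(x,\nu,p)+\rho\|\nu\|_1. \tag{7}$$

In particular, $\gamma_\rho$ decreases strictly with $\rho$. Define

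$$v^\pm(\Gamma;x,\theta)=\lim_{\rho\to0^\pm}\ \limsup_{h\to0}\,w_h(\Gamma_\rho;x,\theta). \tag{8}$$

We call $\Gamma$ *regular at $(x,\theta)$* if $v^-=v^+$ there.

## 3. The main results

All models in this section satisfy Assumptions 2.1 and 2.2.

**Theorem 3.1.** *The limits (8) exist. Let $x_\varepsilon\to x$, and let $r_\varepsilon$ have exponent $\theta$.*

*(i) For every approximating family,*

$$v^-(\Gamma;x,\theta)\le\liminf_{\varepsilon\to0}V^\varepsilon(x_\varepsilon)\le\limsup_{\varepsilon\to0}V^\varepsilon(x_\varepsilon)\le v^+(\Gamma;x,\theta).$$

*(ii) Each bound is the limit of $V^\varepsilon(x_\varepsilon)$ for some approximating family.*

*(iii) If $\Gamma$ is regular at $(x,\theta)$, then for every approximating family both limits below exist, and*

$$\lim_{\varepsilon\to0}V^\varepsilon(x_\varepsilon)=\lim_{h\to0}w_h(\Gamma;x,\theta).$$

Regularity is thus necessary and sufficient for the limiting data to determine the limiting value. The next result says which of those data matter.

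**Theorem 3.2.** *Let $\Gamma,\Gamma'$ be models on the same torus, possibly with different action sets. If $H\le H'$ and $\gamma\ge\gamma'$, then $v^\pm(\Gamma)\le v^\pm(\Gamma')$. If moreover $\gamma>\gamma'$ everywhere, then $v^+(\Gamma)\le v^-(\Gamma')$. In particular, $v^\pm$ depend on the model only through $(H,\gamma)$.*

Call $\Gamma$ *responsive* if there is no $(x,\nu,p)$ and no mixed action $\beta$ such that

$$\int g_p(\nu\cdot z)\,\mu(dz|x,a,\beta)=0\qquad\text{for all }a\in\mathcal A. \tag{9}$$

For a decision process, this says that at no state and direction do all actions have the same adjustment coefficient. The differences between actions may be arbitrarily small.

Let $\Gamma^{[\eta]}$ be the model in which the maximizer trembles: with probability $\eta$, the chosen action is replaced by a uniformly drawn one.

**Theorem 3.3.** *Fix a Borel probability measure on $\mathbb T^d\times[0,\infty]$, for instance a point mass. "Almost everywhere" refers to this measure.*

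*(i) For every $\Gamma$, the model $\Gamma_\rho$ is regular almost everywhere for all but countably many small $\rho$.*

*(ii) If $\Gamma$ is responsive, then $\Gamma^{[\eta]}$ is regular almost everywhere for all but countably many $\eta\in[0,1)$.*

*(iii) Fix action sets with $|\mathcal A|\ge|\mathcal B|+2d$, and a closed ball about the origin containing the increments. Give the models the topology of uniform convergence of $u$ and of $\mu$ in $W_1$. Then the models that are regular almost everywhere form a dense $G_\delta$ set.*

At $\theta=0$ we recover the usual deterministic problem.

**Corollary 3.4.** *Let $\Gamma$ be a decision process with Lipschitz drift and payoff, regular at $(x,0)$. Let $v_r$ be the value of its deterministic control problem at discount rate $r$. Then $\lim_{r\to0}v_r(x)$ exists, and $V^\varepsilon(x)$ converges to it whenever $r_\varepsilon$ has exponent zero.*

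The proof has three steps. Section 5.1 compares two games with short steps, uniformly in the discount rate. Section 5.2 constructs finite stochastic games that have nearly the same $H$ and $c$ as the model, and whose values converge to (6). Section 5.3 compares these finite games with the $\varepsilon$-games.

## 4. Conclusion

For patient players, the deterministic Hamiltonian must be supplemented by the adjustment coefficient. At regular points, these two functions determine the limiting value at every scale of patience.

The results have several restrictions. Assumption 2.2 excludes population processes at the boundary of the simplex. Our genericity argument with fixed action sets needs $|\mathcal A|\ge|\mathcal B|+2d$, and we do not know whether this is necessary. We give no rate of convergence in $h$, and we do not treat nonzero-sum games.

## 5. Proofs

### 5.1 A comparison principle uniform in the discount rate

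Fix $M\ge1$. A *game with step $\tau$* is a zero-sum stochastic game on a Borel subset of $\mathbb T^d$, with finite action sets, Borel data and stage payoffs in $[0,1]$. Its state moves from $x$ to $x+\tau Z$, where $|Z|\le M$.

Give it the discount factor $1/(1+r\tau)$. If $V$ is its normalized value and $W=V/r$, Shapley's equation reads

$$V(x)=\operatorname{val}\Big[u(x,a,b)+\frac{E\,W(x+\tau Z)-W(x)}{\tau}\Big]. \tag{10}$$

Define its Hamiltonian and certainty equivalent by

$$\mathsf H(x,\xi)=\operatorname{val}E[u+\xi\cdot Z],\qquad g_q\big(\tau\,\mathsf c(x,\nu,q)\big)=\operatorname{val}E\,g_q(\tau\,\nu\cdot Z).$$

**Lemma 5.1.** *Let $0<\delta\le1$, $0<R<1/8$ and $\eta>0$, and put $K=144M/\delta^2$. There is $\tau_0=\tau_0(M,\delta,R,\eta)>0$ with the following property. Take two games with steps $\tau,\tau'\le\tau_0$ and the same $r\in(0,1]$. Suppose that:*

*(a) $\mathsf H(x,\xi)\le\mathsf H'(y,\xi)+\kappa$ whenever $|x-y|\le R$ and $|\xi|\le K$;*

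*(b) for each $x_0$ and each unit vector $\nu$, there is $q\in\mathbb R$ such that $\mathsf c(\cdot,\nu,q)\le-\delta$ and $\mathsf c'(\cdot,\nu,q)\ge\delta$ at all states within $2R$ of $x_0$.*

*Then, for states $x,y$ of the respective games with $|x-y|\le R$,*

$$V(x)-V'(y)\le\kappa+\eta+\frac{K|x-y|^2}{2R}.$$

The threshold $\tau_0$ depends on neither $r$ nor $q$.

*Proof.* Put

$$\ell=\frac{\delta^3R}{512M^3},\qquad \ell_0=\frac{\delta\ell}{8M},\qquad \varphi(z)=\frac{K|z|^2}{2R}.$$

Choose $\tau_0$ with $M\tau_0\le\ell_0$ and $\tau_0(KM^2/R+3)\le\eta$. On pairs of states at distance at most $R$, consider the bounded function

$$\Phi(x,y)=W(x)-W'(y)-\varphi(x-y).$$

Let $(x,y)$ attain its supremum within $\iota=\min(\tau,\tau')^2$, and let $z=x-y$.

**Case 1: $|z|\le R-M\tau_0$.** One step in either game leaves the pair within distance $R$. With $\xi=Kz/R$, near-maximality gives

$$W(x+\tau Z)-W(x)\le\tau\,\xi\cdot Z+\tau^2\Big(\frac{KM^2}{2R}+1\Big),$$

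$$W'(y+\tau'Z')-W'(y)\ge\tau'\,\xi\cdot Z'-\tau'^2\Big(\frac{KM^2}{2R}+1\Big).$$

By (10) and (a),

$$V(x)-V'(y)\le\kappa+\tau_0(KM^2/R+2).$$

Since $\varphi\ge0$ and $r\le1$, we get $r\sup\Phi\le V(x)-V'(y)+\iota\le\kappa+\eta$. This implies the assertion.

**Case 2: $|z|>R-M\tau_0$.** We show that this case cannot occur. Here $|z|\ge R/2$. Let $\nu=z/|z|$, and take $q$ from (b) with $x_0=x$. Let $Y\in\{-\ell,\ell\}$ have the unique law for which $E\,g_q(Y)=0$.

*Stopping the first game.* Start at $x$. Let the maximizer use an optimal stationary strategy, and let the minimizer use a Borel selection of optimal actions in the matrix games defining $\mathsf c(\cdot,\nu,q)$. Write $S_n$ for the displacement in direction $\nu$ after $n$ steps. Stop at the first $n$ for which

$$S_n\le-\ell-\ell_0,\qquad\text{or}\qquad S_n\ge\ell-2\ell_0,\qquad\text{or}\qquad n\tau\ge3\ell/\delta. \tag{11}$$

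Let $T$ be the elapsed time, $D\in\mathbb R^d$ the total displacement, and $S=\nu\cdot D$. Then

$$T\le4\ell/\delta,\qquad |D|\le4M\ell/\delta\le R,\qquad -\ell-2\ell_0\le S\le\ell-\ell_0 .$$

The bound on $|D|$ also holds at earlier times, so (b) applies throughout. By (3), the process $g_q(S_n+\delta n\tau)$ is a supermartingale up to stopping. Hence

$$E\,g_q(S+\delta T)\le0. \tag{12}$$

Let $\mathcal E$ be the event $S\le-\ell-\ell_0$. There are three possibilities.

- On $\mathcal E$ we have $T\ge\ell/M$, so $S+\delta T\ge-\ell-2\ell_0+8\ell_0\ge-\ell$.
- If the second condition in (11) holds, then $T\ge\ell/(2M)$, so $S+\delta T\ge\ell-2\ell_0+4\ell_0\ge\ell$.
- If only the third holds, then $S+\delta T\ge-\ell-\ell_0+3\ell\ge\ell$.

Thus (12) yields

$$P(\mathcal E)\,g_q(-\ell)+(1-P(\mathcal E))\,g_q(\ell)\le0,$$

and so $P(\mathcal E)\ge P(Y=-\ell)$. As $S\le\ell-\ell_0$ always, $S$ is stochastically dominated by $Y-\ell_0$.

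*Stopping the second game.* Start at $y$. Let the minimizer use an optimal stationary strategy, and let the maximizer use optimal actions for $\mathsf c'(\cdot,\nu,q)$. Stop when

$$S_n'\ge\ell+\ell_0,\qquad\text{or}\qquad S_n'\le-\ell+2\ell_0,\qquad\text{or}\qquad n\tau'\ge3\ell/\delta .$$

The state stays within $2R$ of $x$, so $g_q(S_n'-\delta n\tau')$ is a submartingale up to stopping. By the same three estimates, $S'-\delta T'$ is at most $\ell$ under the first condition and at most $-\ell$ otherwise. The first condition therefore has probability at least $P(Y=\ell)$. As $S'\ge-\ell+\ell_0$ always, $S'$ stochastically dominates $Y+\ell_0$.

*Coupling.* The two dominations allow us to couple the displacements so that $\nu\cdot(D-D')\le-2\ell_0$ almost surely. Since $(8M\ell/\delta)^2=R\ell_0$,

$$|z+D-D'|^2\le|z|^2-4|z|\ell_0+(8M\ell/\delta)^2\le|z|^2-R\ell_0 .$$

The new pair is thus within distance $R$, and $\varphi$ has fallen by at least $K\ell_0/2=9\ell/\delta$.

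In the first game the maximizer plays optimally. By (10), the conditional expected change of $W$ in each step is at least $-\tau$. Likewise, the conditional expected change of $W'$ in the second game is at most $\tau'$. Optional stopping gives

$$E\,W(x+D)\ge W(x)-4\ell/\delta,\qquad E\,W'(y+D')\le W'(y)+4\ell/\delta .$$

Consequently

$$E\,\Phi(x+D,y+D')\ge\Phi(x,y)+\ell/\delta>\Phi(x,y)+\iota,$$

which contradicts the choice of $(x,y)$. □

### 5.2 The grid games

Let $r_\varepsilon$ have exponent $\theta$, and put $\hat r_\varepsilon=(e^{r_\varepsilon\varepsilon}-1)/\varepsilon$. Then $\hat r_\varepsilon/r_\varepsilon\to1$, and the $\varepsilon$-game has discount factor $1/(1+\hat r_\varepsilon\varepsilon)$.

Fix $h$ and set

$$\zeta_\varepsilon=h\hat r_\varepsilon,\qquad t_\varepsilon=\begin{cases}\zeta_\varepsilon^{1/\theta},&0<\theta<\infty,\\ e^{-1/\varepsilon},&\theta\in\{0,\infty\}.\end{cases}$$

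In all cases $\varepsilon\log(1/t_\varepsilon)\to1$.

The *grid game* has state space $G_h$, step $h$ and discount factor $1/(1+\zeta_\varepsilon)$. At node $i$, the maximizer chooses $\alpha\in\mathcal A_h$. The minimizer observes $\alpha$ and chooses $b$, and the payoff is $u(i,\alpha,b)$. Each velocity $k\ne k_0$ is drawn with probability $t_\varepsilon^{C_h(i,\alpha,b,k)}$, and $k_0$ with the remaining probability. The next node is $i+hk$.

This is well defined for small $\varepsilon$. It fits Section 5.1 if we regard the minimizer's action as a map $\mathcal A_h\to\mathcal B$.

**Lemma 5.2.** *(i) As $\varepsilon\to0$, the value of the grid game at $[x]$ converges to $w_h(\Gamma;x,\theta)$.*

*(ii) Fix $K$, $p\ne0$ and $\eta>0$. For all sufficiently small $h$, and then all sufficiently small $\varepsilon$, both the grid game and the $\varepsilon$-game satisfy*

$$|\mathsf H(x,\xi)-H(x,\xi)|\le\eta,\qquad |\mathsf c(x,\nu,p/\varepsilon)-c(x,\nu,p)|\le\eta$$

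*at all of their states, for all $|\xi|\le K$ and all unit vectors $\nu$.*

*Proof.* (i) The grid game has perfect information, so its value is the max-min over pure stationary policies $\pi,\sigma$. If $P$ is the transition matrix of such a pair, its payoff vector is

$$\zeta_\varepsilon(\zeta_\varepsilon I+I-P)^{-1}u_{\pi,\sigma}.$$

The matrix-forest theorem (Chebotarev and Agaev, 2002) states that, for $\zeta>0$,

$$\big[\zeta(\zeta I+I-P)^{-1}\big]_{ij}=\frac{\sum_{F:\,F(i)=j}\zeta^{N(F)}\operatorname{wt}(F)}{\sum_F\zeta^{N(F)}\operatorname{wt}(F)},$$

where $\operatorname{wt}(F)$ is the product of the probabilities of the edges of $F$. Here $\operatorname{wt}(F)=t_\varepsilon^{C(F)}(1+o(1))$.

If $0<\theta<\infty$, then $\zeta_\varepsilon=t_\varepsilon^\theta$. Otherwise $\zeta_\varepsilon\to0$ and $\log\zeta_\varepsilon/\log t_\varepsilon\to\theta$. In each case the terms indexed by $\mathcal F_\theta(\pi,\sigma)$ are asymptotically equal, and all other terms are of smaller order. There are finitely many policy pairs, so the max-min converges to (6).

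(ii) For the $\varepsilon$-game, both estimates follow from uniform convergence in $W_1$ and the bound on the supports.

In the grid game, the probability of $k_0$ tends to one as $\varepsilon\to0$. Also $|k_0-m|\le dh$, and $\mathcal A_h$ becomes dense as $h\to0$. This gives the estimate for $\mathsf H$.

For $\mathsf c$, fix $(i,\alpha,b)$ and omit it from the notation. There are finitely many possible velocities, so, uniformly in $\nu$,

$$\frac\varepsilon h\log E\,e^{ph\,\nu\cdot k/\varepsilon}\longrightarrow\max_k\{p\,\nu\cdot k-C_h(k)/h\}. \tag{13}$$

By (5), each $k$ lies within $dh$ of some $z$ with $L(z)\le C_h(k)/h$. Conversely, each $z$ lies within $dh$ of some $k$ with $C_h(k)/h\le L(z)+h$. Since $\Lambda$ is the convex conjugate of $L$, the maximum in (13) differs from $\Lambda(p\nu)$ by at most $dh|p|+h$.

Divide by $p$ and take the max-min over $\mathcal A_h\times\mathcal B$. The estimate follows because

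$$c(i,\nu,p)=\max_\alpha\min_b\ \Lambda(i,\alpha,b,p\nu)/p,$$

and $\Lambda$ is uniformly continuous in $\alpha$ for bounded $\xi$. □

### 5.3 Convergence of values

Fix $(x,\theta)$. Let $\mathcal L(\Gamma)$ be the set of all numbers of the following two kinds:

- limit points of $w_h(\Gamma;x,\theta)$ as $h\to0$;
- limit points of $V^\varepsilon(x_\varepsilon)$, for any approximating family, any $x_\varepsilon\to x$ and any discount rates of exponent $\theta$.

**Proposition 5.3.** *If $\gamma>\gamma'$ everywhere and $H\le H'+\kappa$, then $\sup\mathcal L(\Gamma)\le\inf\mathcal L(\Gamma')+\kappa$.*

*Proof.* Fix $l\in\mathcal L(\Gamma)$ and $l'\in\mathcal L(\Gamma')$. They may arise along different sequences, so we compare each with the forest values of an intermediate model. Let $M\ge1$ bound the increments of all games used below.

Call $\delta\in(0,1]$ a *margin* for a pair of models $(\Gamma^1,\Gamma^2)$ if for every $(y,\nu)$ there is $p\ne0$ with

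$$c^1(y,\nu,p)<-2\delta,\qquad c^2(y,\nu,p)>2\delta. \tag{14}$$

If $\gamma^1>\gamma^2$ everywhere, a margin exists. To see this, take $p$ strictly between the two coefficients and use compactness.

Suppose that $\delta$ is a margin and that $H^1\le H^2+\kappa_1$ on $|\xi|\le K=144M/\delta^2$. By compactness, finitely many values of $p$ suffice in (14). Moreover, for small $R$ and each $(y_0,\nu)$, one of them works for all $|y-y_0|\le2R$. Given $\eta>0$, reduce $R$ so that $H^2(\cdot,\xi)$ varies by at most $\eta$ over distance $R$ when $|\xi|\le K$.

For each of the two models, take either an $\varepsilon$-game or a grid game, using the same rates $r_\varepsilon$. Lemma 5.2(ii) shows that, for small meshes and then small $\varepsilon$, Lemma 5.1 applies with $q=p/\varepsilon$ and with $\kappa_1+3\eta$ in place of $\kappa$. By Lemma 5.2(i), the grid values converge to $w_h$ along every sequence of rates with exponent $\theta$.

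Let $\varepsilon$, then the meshes, and finally $\eta$ tend to zero. For elements $l^j\in\mathcal L(\Gamma^j)$ arising from games with increments bounded by $M$, we obtain

$$l^1\le\liminf_h w_h(\Gamma^2)+\kappa_1,\qquad \limsup_h w_h(\Gamma^1)\le l^2+\kappa_1. \tag{15}$$

Now use $\Gamma'_{-\rho}$, with $\rho>0$ small, as the intermediate model. By (7), the pairs $(\Gamma,\Gamma'_{-\rho})$ have a common margin, and hence a common $K$. On $|\xi|\le K$,

$$H\le H'_{-\rho}+\kappa+\rho K\sqrt d .$$

The pair $(\Gamma'_{-\rho},\Gamma')$ also has a margin, and $H'_{-\rho}\le H'$ everywhere. Two applications of (15) give

$$l\le\liminf_h w_h(\Gamma'_{-\rho})+\kappa+\rho K\sqrt d\le l'+\kappa+\rho K\sqrt d .$$

Let $\rho\to0$. □

**Proof of Theorem 3.1.** Write $\bar w(\rho)=\limsup_h w_h(\Gamma_\rho)$, which belongs to $\mathcal L(\Gamma_\rho)$. By (7) and Proposition 5.3, $\bar w$ is nondecreasing near zero, so the limits (8) exist. The same proposition gives

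$$\mathcal L(\Gamma)\subset[\bar w(-\rho),\bar w(\rho)]$$

for all small $\rho>0$. Hence $\mathcal L(\Gamma)\subset[v^-,v^+]$, which proves (i) and (iii).

For (ii), let $V^\varepsilon_\rho$ be the value for the constant family of $\Gamma_\rho$. For each small $\rho>0$, Proposition 5.3 gives

$$\liminf_\varepsilon V^\varepsilon_\rho(x_\varepsilon)\ge\bar w(\rho/2)\ge v^+.$$

We can therefore choose $\rho_\varepsilon\to0^+$ so slowly that $\liminf_\varepsilon V^\varepsilon_{\rho_\varepsilon}(x_\varepsilon)\ge v^+$.

Take an optimal stationary strategy of the maximizer in that game. At each state $y$ it gives a law for $(a,e)$. Define $\mu^\varepsilon(\cdot|y,a,b)$ as the law of $Z+\rho_\varepsilon e$, where $Z\sim\mu(\cdot|y,a,b)$ and $e$ is drawn independently from its conditional law given $a$. If $a$ has probability zero, use a fixed $e$.

These kernels form an approximating family for $\Gamma$. In Shapley's equation for $V^\varepsilon_{\rho_\varepsilon}$, they restrict the maximizer to a set of mixed actions that contains an optimal one. Their value is therefore $V^\varepsilon_{\rho_\varepsilon}$, and by (i) its limit at $x_\varepsilon$ is $v^+$. The same argument with $\rho<0$ and the minimizer gives $v^-$. □

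We have shown that

$$v^-(\Gamma)=\min\mathcal L(\Gamma),\qquad v^+(\Gamma)=\max\mathcal L(\Gamma). \tag{16}$$

**Proof of Theorem 3.2.** The strict case follows from Proposition 5.3 and (16). In the weak case, apply the proposition to $(\Gamma,\Gamma'_\rho)$ and to $(\Gamma_{-\rho},\Gamma')$, and let $\rho\to0^+$. □

**Proof of Corollary 3.4.** Extend the data periodically to $\mathbb R^d$. For fixed $r$, Theorem 3.1 of Staudigl (2013) states that the value for the constant family converges to $v_r(x)$ as $\varepsilon\to0$.

Given $r_j\to0$, choose $\varepsilon_j\to0$ so that this approximation is accurate within $1/j$ and $\varepsilon_j\log(1/r_j)\to0$. Every limit point of $v_{r_j}(x)$ then belongs to $\mathcal L(\Gamma)$ at $\theta=0$. By regularity, that set is a single point. □

### 5.4 Genericity

**Proof of Theorem 3.3.** Each $w_h$ is Borel in $(x,\theta)$, and hence so are $v^\pm$. Let $I^\pm(\Gamma)$ be their integrals against the given measure. Regularity almost everywhere means $I^-=I^+$.

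(i) For small $\rho<\rho'$, Theorem 3.2 gives $I^+(\Gamma_\rho)\le I^-(\Gamma_{\rho'})$. The open intervals $(I^-(\Gamma_\rho),I^+(\Gamma_\rho))$ are thus disjoint, and only countably many are nonempty.

(ii) For $\eta<1$, trembling applies an invertible linear map to the vector of integrals in (9). So $\Gamma^{[\eta]}$ is responsive.

Let $\eta'<\eta$. Every mixed action of the maximizer in $\Gamma^{[\eta]}$ is reproduced by a completely mixed action in $\Gamma^{[\eta']}$. Hence $H^{[\eta]}\le H^{[\eta']}$. For the same reason, at $p=\gamma^{[\eta]}(x,\nu)$ some completely mixed action guarantees zero in the matrix game (4) of $\Gamma^{[\eta']}$.

Suppose that this matrix game had value zero. That action would then be optimal, and any optimal $\beta$ would make every row equal to zero. This contradicts responsiveness. The value is therefore positive, which means that $\gamma^{[\eta']}<\gamma^{[\eta]}$. Theorem 3.2 applies, and we conclude as in (i).

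(iii) We first show that $I^+-I^-$ is upper semicontinuous. Let $\Gamma^n\to\Gamma$ and fix a small $\rho>0$. For large $n$, (7) gives

$$\gamma^n>\gamma_\rho,\qquad H^n\le H_\rho+\|u^n-u\|_\infty.$$

By Proposition 5.3 and (16),

$$v^+(\Gamma^n)\le\limsup_h w_h(\Gamma_\rho)+\|u^n-u\|_\infty$$

at every $(x,\theta)$. Integrate, let $n\to\infty$, and then let $\rho\to0^+$. This gives $\limsup_n I^+(\Gamma^n)\le I^+(\Gamma)$. Symmetrically, $I^-$ is lower semicontinuous. So $\{I^+=I^-\}$ is a $G_\delta$ set.

By (ii), it remains to show that responsive models are dense. Given a model, shrink its increments slightly toward the origin and mollify its kernel in $x$. Then translate the increments of each action $a$ by a small vector $y_a\in\mathbb R^d$. The supports remain in the prescribed ball. Consider the smooth map

$$(y,x,\nu,p,\beta)\longmapsto\Big(\int g_p\big(\nu\cdot(z+y_a)\big)\,\mu(dz|x,a,\beta)\Big)_{a\in\mathcal A},$$

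with $\beta$ in the relative interior of one face of the simplex over $\mathcal B$.

Its $a$-th component depends on $y$ only through $y_a$, and has a positive derivative as $y_a$ moves in direction $\nu$. The map is thus a submersion. By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every $y$, zero is a regular value of the resulting map of $(x,\nu,p,\beta)$.

The domain of that map has dimension at most

$$d+(d-1)+1+(|\mathcal B|-1)<|\mathcal A|,$$

so zero is not attained. There are finitely many faces. Hence almost every small $y$ gives a responsive model. □

### 5.5 The example

We show that $v^-(x,\infty)=v^+(x,\infty)=1/2$ in Section 1.1. The length of the circle is immaterial after rescaling.

Let $\Gamma^+$ and $\Gamma^-$ be the models in which the maximizer, respectively a minimizer, also adds $+\eta$ or $-\eta$ to the log-odds. A step $\pm1$ with log-odds $\psi$ in direction $\nu$ has adjustment coefficient $-\psi$. Hence

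$$\gamma^\pm=\gamma\mp\eta,\qquad H^-\le H\le H^+.$$

By Proposition 5.3 and (16), it suffices to estimate the values of $\Gamma^\pm$ along one sequence.

Take $\varepsilon=1/N$ and initial states in $\varepsilon\mathbb Z$ converging to $x$. By symmetry, the problem reduces to a birth–death chain on $\{0,\varepsilon,\dots,2\}$. Choose $r_\varepsilon\le e^{-1/\varepsilon^2}$ so small that the payoff of every pure stationary profile is within $\varepsilon$ of its stationary mean.

By detailed balance, the stationary weights are proportional to $\exp(\Psi^\varepsilon(s)/\varepsilon+O(1))$, where $\Psi^\varepsilon(s)$ is $\varepsilon$ times the sum of the chosen log-odds below $s$. Put

$$\Psi(s)=\int_0^s\psi(t,0)\,dt=\begin{cases}\cos\pi s-1,&s\le1,\\ 2\cos\pi s,&s\ge1.\end{cases}$$

In $\Gamma^+$, every policy satisfies $\Psi^\varepsilon\le\Psi+2\eta+o(1)$ and $\Psi^\varepsilon(0)=0$. The stationary laws therefore concentrate on $\{\Psi\ge-3\eta\}$. As $\eta\to0$, this set decreases to $\{0\}\cup[3/2,2]$, where $u\le1/2$. Thus $v^+\le1/2$.

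In $\Gamma^-$, let the maximizer use action $0$ below a threshold $s^*\in(3/2,2)$ and action $1$ otherwise. The minimizer has a pure stationary best reply. Under any such reply, $\Psi^\varepsilon$ is within $2\eta+o(1)$ of the function equal to $\Psi$ on $[0,s^*]$ and to $2\Psi(s^*)-\Psi$ on $[s^*,2]$. This function has its unique maximum at $s^*$. Letting $\eta\to0$ gives $v^-\ge u(s^*)$, and letting $s^*\downarrow3/2$ gives $v^-\ge1/2$. □
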